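# Solution Hijacking in Private Nonconvex Optimization over Unsafe Multiagent Systems: Impossibility, Defense, and a Tight Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private and Byzantine-resilient optimization has been extended from strongly convex costs to nonconvex costs satisfying the Polyak-Łojasiewicz (P-Ł) condition, with resilience measured by the optimal gap. A P-Ł cost can have many minimizers, and a small gap does not reveal who chose among them. This paper proves that privacy hands this choice to a vanishing minority. In dimension $n$, with condition number $O(\log^2 n)$, a fraction $\tilde O(\varepsilon\sqrt{\log(2M)/n})$ of the agents can steer every accurate $(\varepsilon,\delta)$-private protocol into any one of $M$ well-separated sets of near-optimal models. The result holds for every network, aggregation rule, privacy mechanism, and number of rounds. A clipping algorithm with public noise shows that the fraction is optimal up to logarithmic factors. Privacy and nonconvexity are both needed for the phenomenon: if either is removed, the tolerable fraction no longer depends polynomially on the dimension.

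## I. Introduction

Agents that train a model over an open network must protect their data from observers and their model from Byzantine participants. For a strongly convex cost, a small optimal gap protects the model, because it confines the output to a ball around the unique minimizer. For a nonconvex cost, two models with the same training loss may predict very differently elsewhere. An attacker who selects one of them has compromised the system while satisfying its convergence theorem. This paper determines how many Byzantine agents such an attack requires.

**Table I. Position of this paper.**

| References | Cost | Quantity controlled | Private | Scope of lower bound |
|---|---|---|---|---|
| [1] | P-Ł | optimal gap | yes | none |
| [3] | strongly convex, nonconvex | optimal gap, gradient norm | yes | all protocols, quadratic cost |
| [7] | mean estimation | estimation error | yes | non-interactive protocols |
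| [14] | convex | distance between outputs | no | mainly first-order methods |
| **This paper** | P-Ł | choice of the solution | yes | all protocols |

### A. Literature Review

Ye et al. [2] combined privacy and Byzantine resilience in decentralized learning. Hu et al. [1] removed strong convexity and bounded gradients, and bounded the optimal gap of their algorithm *DP-SCC-PL* under the P-Ł condition. With a server, Allouah et al. [3] proved nearly matching bounds for the trade-off among privacy, robustness, and utility. Private P-Ł optimization without faults is treated in [4], and [5], [6] give recent nonconvex guarantees with faults. These guarantees concern losses or gradient norms.

Cheu et al. [7] showed that every non-interactive locally private protocol can be manipulated. For Euclidean mean estimation, the problem relevant to gradients, their breakdown fraction is of order $\varepsilon$, independently of the dimension. The attack below adapts their idea of hiding a random change of the data distribution.

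Backdoor attacks on federated learning were demonstrated in [8]. Wang et al. [9] studied the existence of backdoored networks and the hardness of detecting them. Clipping with noise [10], [11] and subsampling [12] are established defenses. To our knowledge, no earlier result shows that every private training protocol can be steered by a fraction of agents too small to affect its loss.

Gradient methods are stable on smooth convex costs [13], and Ahn et al. [14] determined their reproducibility. Charles and Papailiopoulos [15] obtained uniform stability under the P-Ł condition with an assumption close to uniqueness of the minimizer, and asked whether a structured choice of minimizer could replace it. A particular unstable choice is exhibited in [16]. Dimension-dependent lower bounds are known when two runs must return exactly the same output [17]. Here outputs need only be within constant distance.

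### B. Motivation and Challenge

The program of [1] raises a basic question: is the P-Ł condition as safe as convexity in a system that must be both private and resilient?

There are reasons to expect so. A P-Ł cost has no spurious stationary points, and its solution set moves by at most $\kappa\eta$ when it is replaced by another such cost whose gradient differs by $\eta$ (by the error bound in [18]). A lower bound therefore cannot rely on separate basins. Nor does it suffice to make gradient descent chaotic, since a protocol may use any rule to select a minimizer. One has to build a globally benign landscape on which every rule fails.

### C. Statement of Contribution

1. We construct a P-Ł cost with condition number $O(T^2)$ whose near-minimizers all encode an estimate of a data vector at resolution $2^{-T}$ (Theorem 1). Up to an additive constant, the data enter only through a linear term.
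2. We prove that every private and accurate protocol, including fully interactive ones, can be hijacked on this cost (Theorem 2). Additional agents do not remove the vulnerability, since their number enters only logarithmically.
3. We give a matching defense and show that both privacy and nonconvexity are necessary for the vulnerability (Theorem 3, Proposition 1, and Corollary 1).

### D. Organization

Section II sets up the model, and Section III describes the defense. Section IV states the results, Section V concludes, and Section VI contains the proofs.

## II. Preliminaries

### A. Basic Notation

The Euclidean norm and the operator norm are written $\|\cdot\|$. Let $s_+=\max\{s,0\}$, $s_-=(-s)_+$, and $\mathrm{Clip}(v,\tau)=v\min\{1,\tau/\|v\|\}$. Total variation distance and relative entropy are denoted by TV and KL. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors. A function is 1-smooth if its gradient is 1-Lipschitz.

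### B. System Model and Adversary Definition

There are $m\ge3$ agents, and agent $i$ holds a 1-smooth cost $f_i:\mathbb R^n\to\mathbb R$, where $n\ge 2$. A *protocol* is a finite public schedule of steps. In each step, one agent or a public random source emits a message from a standard Borel space. An agent's message may depend on its whole cost, its independent private coins, and all earlier messages. The output $\hat x$ is a function of the transcript.

The model includes every communication graph, since agents may ignore messages that they would not have heard. For example, the final model of a reliable agent in *DP-SCC-PL* is a function of the transcript.

The adversaries are those of [1].

1. *Eavesdroppers* and *honest-but-curious agents* see the transcript.
2. *Byzantine agents* form a set $\mathcal B$ of size at most $\beta m$, fixed before the run, and send arbitrary messages. In the upper bounds they know all costs and all randomness generated so far. The lower bound does not need this power.

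**Definition 1 (Privacy).** Let $\varepsilon,\Delta\in(0,1]$. A protocol is *private* if, for every agent $i$ and all costs $f_i,f_i'$ with $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|\le\Delta$, the two transcript laws satisfy
$$P(E)\le e^\varepsilon P'(E)+\delta\quad\text{for every event }E.$$
The behavior of the other agents is arbitrary, but is the same in both runs.

### C. Problem Formulation

The agents wish to minimize $f=\frac1m\sum_i f_i$, whose infimum is $f^*$. An instance is *admissible* if it satisfies the following normalized assumptions.

**Assumption 1 (Heterogeneity and initialization).** For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le1$. Moreover, $f(0)-f^*\le1$.

**Assumption 2 (P-Ł condition).** For a given $\kappa\ge1$ and all $x$, $\frac12\|\nabla f(x)\|^2\ge(f(x)-f^*)/\kappa$.

**Definition 2 (Accuracy).** A protocol is *$\gamma$-accurate* if, on every admissible instance and without an attack, $f(\hat x)-f^*\le\gamma$ with probability at least $0.99$.

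### D. Problem Reformulation

We measure resilience by the adversary's control over the model itself.

**Definition 3 (Hijacking).** For an integer $M\ge1$, a protocol can be *$M$-hijacked by a fraction $\beta$* if there are an admissible instance, a set $\mathcal B$ with $|\mathcal B|\le\beta m$, and sets $E_0,\dots,E_M\subset\mathbb R^n$ such that:

- the sets are at pairwise distance at least $1/4$;
- without an attack, $\hat x\in E_0$ with probability at least $0.9$;
- for each $j\ge1$, some Byzantine strategy gives $\hat x\in E_j$ with probability at least $0.9$.

**Remark 1.** Every assignment of labels $0$ and $1$ to the sets extends to a 4-Lipschitz function of the model, which can be viewed as a prediction on a trigger input. Thus the adversary can set $\lfloor\log_2(M+1)\rfloor$ such predictions as it wishes.

## III. Algorithm Development

The defense combines short randomized reports, as in [7], with clipping and model noise, as in [10], [11]. It uses broadcast and the public random source. For $\gamma\le1$ and $0<\delta\le1/e$, set
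$$K=\lceil\kappa\log(2/\gamma)\rceil,\qquad \alpha^2=\frac{\gamma}{200K},\qquad \varpi=\frac{6\Delta\sqrt K\log(1/\delta)}{\varepsilon},\qquad \tau=2\sqrt{(9+\varpi^2)\log m}.$$

**Algorithm 1.** Start at $x_0=0$. For $k=0,\dots,K-1$:

1. The public source draws independent vectors $u_{i,k}\sim N(0,I_n)$.
2. Agent $i$ computes $g_{i,k}=\mathrm{Clip}(\nabla f_i(x_k),3)$ and broadcasts the scalar $o_{i,k}=\langle u_{i,k},g_{i,k}\rangle+N(0,\varpi^2)$.
3. All agents compute $\hat g_k=\frac1m\sum_i u_{i,k}\,\mathrm{Clip}(o_{i,k},\tau)$.
4. The public source draws $\omega_k\sim N(0,\alpha^2I_n/n)$, and all agents set $x_{k+1}=x_k-\hat g_k-\omega_k$.

Output $x_K$.

**Remark 2.** The private noise hides the data. The public noise is drawn after the reports and hides the Byzantine bias.

## IV. Theoretical Analysis

### A. Sketch of the Proof

The lower bound has three parts.

1. A near-optimal model must store a point $y$ near a data vector $q\in\mathbb R^d$ on a tightly folded manifold. Changing $y$ by about $d^{-1/2}$ then moves the model by a constant distance.
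2. A wrongly stored point would ordinarily be a spurious local minimum. We use two registers and a clock coordinate. Advancing the clock discards and rewrites one register while the other is held. This provides a descent direction at every nonoptimal point, while one register always remains fully folded.
3. Privacy lets a fraction $\tilde O(\varepsilon b/\Delta)$ of the agents imitate a random shift of $q$ of length $b$. Although $b$ can be far below the required accuracy, an accurate protocol must follow the shift along its direction.

### B. Landscape Analysis

The first lemma combines random Fourier features [19] with a random projection of a manifold [20].

**Lemma 1 (Folding map).** For $d\ge1$ and $\rho\ge2$, there is a smooth map $H:\mathbb R^d\to\mathbb R^D$ with $D\le Cd\log\rho$ such that, on the ball of radius $\rho$, the map and its first two derivatives have norm at most $2$, and
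$$\|H(u)-H(u')\|\ge\tfrac13\min\{1,\|u-u'\|\}.\tag{1}$$

**Proof.** See Appendix VI-A.

**Theorem 1 (Hard P-Ł landscape).** There are absolute constants $r\in(0,10^{-4}]$, $\gamma_0>0$, and $C_0\ge2$ with the following property. For all integers $d,T\ge1$ and $n\ge CdT$, there are a function $F:\mathbb R^n\to[0,\infty)$, a set $X\subset\mathbb R^n$, and sets $Y(x)\subset\mathbb R^d$ of one or two points for $x\in X$. With $p$ denoting the first $d$ coordinates of $x$, the costs
$$f_q(x)=\frac1{C_0}\Big(F(x)+\frac12\|p-q\|^2\Big),\qquad q\in\mathbb R^d,\tag{2}$$
satisfy:

(i) Each $f_q$ is 1-smooth, has minimum $0$, and satisfies Assumption 2 with $\kappa=CT^2$. If $\|q\|\le1$, then $f_q(0)\le1$.

(ii) If $\|q\|\le1$ and $f_q(x)\le\gamma_0$, then $x\in X$ and $\|y-q\|\le2r$ for all $y\in Y(x)$.

(iii) If $x,x'\in X$ and $\|x-x'\|\le1/4$, then $\|y-y'\|<2^{-T}$ for some $y\in Y(x)$ and $y'\in Y(x')$.

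**Proof.** See Appendix VI-B.

**Remark 3.** An average of costs (2) has the same form, up to an additive constant. Hence every local cost is P-Ł, and so is the average over the reliable agents, whichever agents are Byzantine.

### C. Attack Analysis

A *behavior* of an agent specifies the conditional law of each of its messages given the earlier transcript, with its random data and private coins averaged out. The next lemma gives a martingale version of the mixture attack in [7]. Related decompositions of interactive mechanisms appear in [21].

**Lemma 2 (Imitation).** Let each agent $i$ have behaviors $Q_i\ll Q_i'$. Let $P'$ be the transcript law when all agents use $Q_i'$, and let $\ell_i$ be the product of the likelihood ratios $dQ_i/dQ_i'$ of agent $i$'s messages. For $0<a<1/4$, there are Byzantine behaviors with the following property. If each agent is independently Byzantine with probability $4a$, and otherwise uses $Q_i$, then the transcript law $P$ satisfies
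$$\mathrm{TV}(P,P')\le\frac1{a^2}\sum_i\mathbb E_{P'}(\ell_i-1-a)_+ .$$

**Proof.** See Appendix VI-C.

**Theorem 2 (Every private protocol can be hijacked).** Let $\gamma\le\gamma_0$ and $\delta\le10^{-4}\varepsilon^2/(mn)$. Put
$$d=\Big\lfloor c\min\Big\{\frac n{\log n},\,e^{c\sqrt\kappa}\Big\}\Big\rfloor,\qquad \Lambda=\log\frac{10^4mn}{\varepsilon},\qquad \beta_M=C\,\frac\varepsilon\Delta\sqrt{\frac{\Lambda\log(2M)}{d}}.$$
Suppose that $d\ge1$ and $\beta_M\le\varepsilon$. Then every private $\gamma$-accurate protocol can be $M$-hijacked by a fraction $\beta_M$. Moreover, every point of $E_0,\dots,E_M$ has optimal gap at most
$$2\gamma+16\Big(\frac{\log(2M)}d+\frac1m\Big).\tag{3}$$

**Proof.** See Appendix VI-D.

**Remark 4.** The hijacked models are nearly optimal by (3). Averaged over the random instance used in the proof, the attacked transcript is also within total variation $0.001$ of an attack-free run on other data. The theorem applies to *DP-SCC-PL*, with any graph and clipping parameters, whenever it is private and accurate.

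### D. Defense Analysis

For a sufficiently large constant $C$, define
$$\chi^2=C(9+\varpi^2)\Big(\beta^2+\frac nm\Big)\log m.$$

**Theorem 3 (Matching defense).** Algorithm 1 is private. On every admissible instance it also has the following properties.

(i) If $\chi\le\alpha$, its optimal gap is at most $\gamma$ with probability at least $0.99$ under every attack by a fraction $\beta$.

(ii) If it can be $M$-hijacked by a fraction $\beta$, then $\log(M+1)\le2Kn\chi^2/\alpha^2$.

(iii) With $\omega_k=0$, privacy and (i) still hold. This variant cannot be 1-hijacked if $\chi<\min\{\alpha,2^{-K}/(80K)\}$. For convex $f$, the condition $\chi<\min\{\alpha,1/(80K)\}$ suffices.

**Proof.** See Appendix VI-E.

**Proposition 1 (Without privacy).** For all $m$ and $n$, there is a $\gamma$-accurate protocol that cannot be 1-hijacked by a fraction $\beta\le\gamma/(300K^2)$.

**Corollary 1 (Tight threshold).** Let $\Delta=1$, $\gamma=\gamma_0$, and $\kappa=C\log^2n$, with $n$ large. Suppose that $m$ and $1/\delta$ are at most polynomial in $n$, that $m\ge n^2(\log n)^C/\varepsilon^2$, and that $\delta\le10^{-4}\varepsilon^2/(mn)$. For $\log(2M)\le n/(\log n)^C$, the smallest fraction that can $M$-hijack every private accurate protocol is
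$$\tilde\Theta\Big(\varepsilon\sqrt{\frac{\log(2M)}n}\Big).$$
In contrast, the following fractions can be tolerated.

| Requirement | Tolerable fraction |
|---|---|
| Privacy, P-Ł costs, small optimal gap only | $\tilde\Omega(\varepsilon)$ |
| Privacy, convex P-Ł costs, no hijacking | $\tilde\Omega(\varepsilon)$ |
| No privacy, P-Ł costs, no hijacking | $\tilde\Omega(1)$ |

**Proof of both statements.** See Appendix VI-F.

**Remark 5.** Tightness is proved for systems with broadcast, public randomness, and sufficiently many agents. The lower bound holds with or without these resources. It is a worst-case result about information-theoretic privacy, so it does not cover cryptographic protocols or secrets shared in advance. The attack is not claimed to be computationally efficient.

## V. Conclusion

The P-Ł condition protects the loss of a private multiagent system much better than it protects the model. A fraction of about $\varepsilon/\sqrt n$ of the agents can change which solution is learned, and a fraction $\beta$ can control about $n\beta^2/\varepsilon^2$ bits of that choice. Both quantities are optimal up to logarithmic factors in the regime of Corollary 1.

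One gap remains for smaller condition numbers. In high dimension, with $\gamma=\gamma_0$ and $\Delta=1$, the threshold lies between $\varepsilon e^{-O(\kappa)}$ and $\varepsilon e^{-\Omega(\sqrt\kappa)}$ up to logarithmic factors. Its exact exponent is not determined here.

## VI. Appendix

### A. Proof of Lemma 1

Let $\Psi(u)$ be the function $\omega\mapsto(\cos\langle\omega,u\rangle,\sin\langle\omega,u\rangle)$ in $L^2$ of the standard Gaussian measure on $\mathbb R^d$. Its derivatives of orders $0,1,2,3$ along a unit vector have norms $1,1,\sqrt3,\sqrt{15}$, and
$$\|\Psi(u)-\Psi(u')\|^2=2-2e^{-\|u-u'\|^2/2}.$$

Let $\mathcal S$ consist of all these differences and all unit directional derivatives of orders $0,1,2$, for $\|u\|,\|u'\|\le\rho$. It is compact, contains $0$, and has diameter at most $4$. For $s\le4$, it has an $s$-net of size $(C\rho/s)^{2d}$. Choose a finite-rank orthogonal projection $\Pi$ that moves each point of $\mathcal S$ by at most $1/40$. Dudley's inequality gives
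$$\mathbb E\sup_{v\in\Pi\mathcal S}|\langle g,v\rangle|\le C\sqrt{d\log\rho}$$
for a standard Gaussian vector $g$.

The matrix deviation inequality [22, Theorem 9.1.1] states that a standard Gaussian matrix $W$ with $D$ rows satisfies
$$\mathbb E\sup_{v\in\Pi\mathcal S}\big|\|Wv\|-\sqrt D\|v\|\big|\le C\,\mathbb E\sup_{v\in\Pi\mathcal S}|\langle g,v\rangle|.$$
Hence, for some $D\le Cd\log\rho$, a realization of $W\Pi/\sqrt D$ preserves all norms in $\mathcal S$ to within $1/20$. Put $H=W\Pi\Psi/\sqrt D$. The upper bounds follow.

Let $s=\|u-u'\|$. If $s\le1/2$, Taylor's formula gives $\|H(u)-H(u')\|\ge0.95s-s^2\ge s/3$. If $s\ge1/2$, the distance is at least $\sqrt{2-2e^{-1/8}}-0.05>1/3$. ∎

### B. Proof of Theorem 1

*Step 1: A moving manifold.* Take $H$ from Lemma 1 with $\rho=3\cdot2^T$. Choose smooth functions $a_0,\dots,a_T:\mathbb R\to[0,1]$ whose first two derivatives are bounded by an absolute constant, as follows.

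- For $j<T$, $a_j=1$ on $[j+4,j+5]$, with support in $(j+3.5,j+5.5)$.
- The function $a_T$ is $0$ up to $T+3.5$ and is $1$ from $T+4$ on.

For $\|y\|\le3$, define
$$\Phi_t(y)=\Big(\sum_{j\text{ even}}a_j(t)H(2^jy),\ \sum_{j\text{ odd}}a_j(t)H(2^jy)\Big),\qquad \Gamma_t(y)=(\Phi_t(y),y).$$
Each sum has at most one nonzero term. Thus $\|\Phi_t\|<3$, and $\Phi_t=0$ for $t\le3.5$.

Let $j(t)$ be $\lfloor t-4\rfloor$ truncated to $[0,T]$, and put $\mu_t=2^{j(t)}$. By (1), or by the last block of $\Gamma_t$ when $t<4$,
$$\|\Gamma_t(y)-\Gamma_t(y')\|\ge\tfrac13\min\{1,\mu_t\|y-y'\|\}.\tag{4}$$
At any given time, freeze $\mu_t$ and use the variable $u=\mu_ty$. Only indices $j\le j(t)+1$ contribute. Therefore all derivatives of $\Gamma$ in $(t,u)$ of order at most two are bounded by an absolute constant.

*Step 2: Its squared distance.* For $w\in\mathbb R^{2D}$ and $\|s\|<2$, let
$$U(t,w,s)=\min_{\|y\|\le3}\|(w,s)-\Gamma_t(y)\|^2.$$
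Suppose that $U<4r^2$. Every minimizer is interior, and by (4) any two are within $12r/\mu_t$ of each other. On a ball of that radius around a minimizer, the residual $(w,s)-\Gamma_t(y)$ has norm at most $Cr$. The Hessian of the minimized function in $u$ is therefore at least $(2/9-Cr)I$.

Fix $r\le10^{-4}$ so that this is at least $I/9$. The minimizer $\hat y$ is then unique. By the implicit function theorem it is smooth in $(t,w,s)$, with derivative at most $C/\mu_t$. The envelope theorem gives
$$\nabla_wU=2(w-\Phi_t(\hat y)),\qquad \nabla_sU=2(s-\hat y),\qquad \partial_tU=-\langle\nabla_wU,(\partial_t\Phi_t)(\hat y)\rangle.\tag{5}$$
Differentiating (5) shows that the first two derivatives of $U$ are bounded by an absolute constant on $\{U<4r^2\}$.

*Step 3: One register.* Fix a smooth nondecreasing function $S$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\psi:\mathbb R^d\to\mathbb R^d$ be a smooth radial map with $\|\psi\|<2$, equal to the identity on the ball of radius $3/2$, whose first two derivatives are bounded by an absolute constant. Put
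$$A=8(T+5),\qquad \varrho(t)=8-(8-r)S(t-1),$$
and define
$$J(t,w,p)=\begin{cases}S(t)\,S(\|w\|^2/64),&0\le t\le1,\\ S(\|w\|^2/\varrho(t)^2),&1\le t\le3,\\ S\big(U(t,w,\psi(p))/r^2\big),&3\le t\le A.\end{cases}$$
The pieces join smoothly, because $\varrho=8$ near $t=1$, while $\varrho=r$ and $U=\|w\|^2$ near $t=3$. The first two derivatives of $J$ are bounded by an absolute constant. Set
$$\phi=\Big(J-\frac{t+1}A\Big)_+,\qquad e=(\|w\|-4)_+,\qquad G=\phi^2+e^2.$$
Since $\phi=0$ for $t\le1/2$ and for $t\ge A-1$, the function $G$ extends $A$-periodically in $t$ with a $C$-Lipschitz gradient.

We claim that at every point there is a vector $v$ with $\|v\|\le C$ such that
$$\partial_tG+\langle\nabla_wG,v\rangle\le-\frac2A(\phi+e)\le-\frac2A\sqrt G.\tag{6}$$
For $t\le3$, take $v=-(8\|S'\|_\infty+1)w/\|w\|$, with $v=0$ when $w=0$.

- For $t\le1$, motion along $v$ does not increase $J$. Also, $\partial_tJ\ne0$ implies $\|w\|>5$, so $\partial_tJ\le\|S'\|_\infty e$. Since $\phi\le1$, the decrease of $e^2$ absorbs this term and gives (6).
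- For $1\le t\le3$, $J$ is locally constant unless $\|w\|\le\varrho$. In that region, for $w\ne0$, the ratio $\|w\|/\varrho$ does not increase along $(1,v)$, because $|\varrho'|\le8\|S'\|_\infty$. Near $w=0$, $J$ vanishes. This gives (6).

For $t\ge3$ there are two further cases.

- If $U<r^2$, take $v=(\partial_t\Phi_t)(\hat y)$. Then $e=0$, and the derivative of $J$ along $(1,v)$ vanishes by (5).
- If $U\ge r^2$, the gradient of $J$ vanishes. Take $v=-w/\|w\|$ when $e>0$, and $v=0$ otherwise.

Both cases give (6).

*Step 4: Two registers.* Write $x=(p,t,w_1,w_2)$, ignoring any additional coordinates. This requires $d+1+4D\le CdT$ coordinates. Define
$$F(x)=G(t,w_1,p)+G(t+A/2,w_2,p).$$
Apply (6) to both terms, along the direction $(0,1,v_1,v_2)$. It follows that
$$F\le CA^2\|\nabla_{(t,w_1,w_2)}F\|^2.$$
As $F$ is nonnegative with a $C$-Lipschitz gradient, we also have $\|\nabla_pF\|^2\le CF$. For $\tilde f=F+\frac12\|p-q\|^2$, the identity $p-q=\nabla_p\tilde f-\nabla_pF$ now yields
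$$\tilde f\le CF+\|\nabla_p\tilde f\|^2\le CA^2\|\nabla\tilde f\|^2.$$

For every $(t,p)$, some $w$ gives $G=0$: take $w=0$ if $t\le3$, and $w=\Phi_t(\psi(p))$ otherwise. Hence $\min\tilde f=0$. Finally, $F(0)\le1$. Choosing $C_0$ sufficiently large proves (i).

*Step 5: Decoding.* The *ages* of the registers are $t$ and $t+A/2$ modulo $A$. Call a register *active* if its age lies in $[A/8,7A/8]$. On this interval, $\Phi_t(y)$ is independent of $t$, and its only nonzero block is $H(2^Ty)$.

Let $X=\{F\le r^2/2\}$ and $\gamma_0=r^2/(2C_0)$. For $x\in X$, an active register has $J\le7/8+1/A+r<1$, and hence $U<r^2$. Let $Y(x)$ consist of the minimizers $\hat y$ of the active registers.

Under the hypotheses of (ii), we have $x\in X$ and $\|p-q\|\le r$. Thus $\psi(p)=p$ and $\|\hat y-q\|\le2r$.

For (iii), one register of $x$ has age in $[A/4,3A/4]$, so it is also active at $x'$. Its two decoded points satisfy
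$$\|H(2^Ty)-H(2^Ty')\|\le2r+1/4<1/3.$$
Inequality (1) completes the proof. ∎

### C. Proof of Lemma 2

All expectations are under $P'$. Fix an agent and omit its index. Its likelihood ratio $\ell_s$ after $s$ steps is a nonnegative martingale with $\ell_0=1$, and it changes only at that agent's steps. Put $\eta=\mathbb E(\ell_{\rm end}-1-a)_+$, and let $s^*$ be the first time at which $\ell_s>1+2a$. Optional stopping for the submartingale $(\ell_s-1-a)_+$ gives
$$P'(s^*<\infty)\le\frac\eta a,\qquad \mathbb E[\ell_{s^*}\mathbf 1_{s^*<\infty}]\le\eta+(1+a)\frac\eta a\le\frac{3\eta}{2a}.\tag{7}$$

The martingale $R_s=1-(1-4a)\ell_s$ starts at $4a$ and lies in $[2a,1]$ before $s^*$. Define
$$N_s=\mathbf 1_{s\le s^*}\,\mathbb E[(R_s)_-\mid\text{first }s-1\text{ steps}].$$
For $s\le s^*$, the value $R_s$ can be negative only at $s=s^*$, and $(R_s)_-\le\ell_s$. Thus (7) gives $\mathbb E\sum_sN_s\le3\eta/(2a)$.

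At each of its steps $s\le s^*$, the Byzantine agent draws its message with density
$$\frac{(R_s)_+}{R_{s-1}+N_s}$$
relative to $Q'$. This integrates to one by the martingale property. After $s^*$, the agent follows $Q'$. Let $Z$ be the product of these densities. On $\{s^*=\infty\}$, telescoping gives
$$4aZ=R_{\rm end}\prod_s\Big(1+\frac{N_s}{R_{s-1}}\Big)^{-1}\ge R_{\rm end}-\frac1{2a}\sum_sN_s.$$
Consequently, on every transcript,
$$(1-4a)\ell_{\rm end}+4aZ\ge1-L,\qquad L=\min\Big\{1,\ \mathbf 1_{s^*<\infty}+\frac1{2a}\sum_sN_s\Big\}.$$
Moreover, $\mathbb EL\le\eta/a+3\eta/(4a^2)\le\eta/a^2$.

The density $dP/dP'$ is the product of the agents' mixture factors, so it is at least $1-\sum_iL_i$. The claim follows from $\mathrm{TV}(P,P')=\mathbb E(1-dP/dP')_+$. ∎

### D. Proof of Theorem 2

Put
$$T=\lceil\log_2(8\sqrt d)\rceil,\qquad b^2=\frac{\log(2M)}d,\qquad h=\frac{r\Delta}3,\qquad a=6\varepsilon\,\frac bh\sqrt\Lambda.$$
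Choose the constant in $\beta_M$ so large that $16a\le\beta_M$. The hypothesis $\beta_M\le\varepsilon$ then gives $(b/h)\sqrt\Lambda\le1$ and $a\le1/16$. It also makes $d/\Lambda$ as large a constant as desired. Hence each Gaussian norm estimate below, whose failure probability is at most $Cme^{-cd}$, fails with probability at most $10^{-5}$. For sufficiently small $c$ in the definition of $d$, Theorem 1 applies within the given $n$ and $\kappa$.

*Step 1: A random instance.* Draw independently
$$q\sim N\Big(0,\frac{I_d}{16d}\Big),\qquad \eta_1,\dots,\eta_{2M}\sim N\Big(0,\frac{b^2I_d}d\Big).$$
Given $q$, draw independent data $z_i\sim N(q,h^2I_d/d)$, and give agent $i$ the cost $f_{z_i}$. The optimal gap of their average is $f_{\bar z}$, where $\bar z$ is the mean datum. With probability at least $0.999$,
$$\|q\|\le\tfrac12,\qquad \max_i\|z_i-q\|\le r,\qquad \|\bar z-q\|\le m^{-1/2}.\tag{8}$$
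The instance is then admissible. Independently, place each agent in $\mathcal B$ with probability $4a$.

*Step 2: The run to be imitated.* Fix $j\ge1$, and put
$$u=q+\eta_j,\qquad \lambda=\frac1{1+16b^2},\qquad q'=\lambda u.$$
Given $u$, the law of $q$ is $N(q',\lambda b^2I_d/d)$. A single datum therefore has conditional law
$$\pi=N(q',\sigma^2I_d),\qquad \sigma^2=(h^2+\lambda b^2)/d.$$

In the *reference run*, all agents follow the protocol on fresh independent data from $\pi$, with any datum farther than $r\Delta$ from $q'$ replaced by $q'$. Let $P'$ be its transcript law given $u$. For the analysis, make the same replacement in the real data. This changes the real run with probability at most $me^{-d/2}$. After replacement, any two possible costs are adjacent.

Write $q=q'+\theta\sigma v$, where $\theta^2=\lambda b^2/(h^2+\lambda b^2)\le b^2/h^2$. Given $u$, the vector $v$ is standard Gaussian. In the standardized variable $(z-q')/\sigma$, expectation over a real datum is the Gaussian noise operator
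$$\mathcal T_\theta W(v)=\mathbb E_g\,W(\theta v+\sqrt{1-\theta^2}\,g),\qquad g\sim N(0,I_d).$$

*Step 3: Privacy makes imitation cheap.* Fix an agent $i$. Let $P^z$ be the reference transcript law with its datum fixed to $z$. Since $P'=\int P^z\,d\pi(z)$, privacy holds in both directions between $P^z$ and $P'$. Truncating the density of the absolutely continuous part of $P^z$ to $[e^{-\varepsilon},e^\varepsilon]$ gives
$$P^z=W(z,\cdot)P'+\nu^z,\qquad e^{-\varepsilon}\le W\le e^\varepsilon,$$
where the signed measure $\nu^z$ has total absolute mass at most $2\delta$.

Let $\ell_i$ be the likelihood ratio of the agent's real behavior to its reference behavior. It exists because the real data law is absolutely continuous with respect to $\pi$. Integrating the last display against the two data laws and subtracting gives
$$\ell_i-1=\mathcal T_\theta(W-\mathbb E_\pi W)(v)+\mathrm{rem},\qquad \mathbb E_{P'}|\mathrm{rem}|\le4\delta.$$

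Gaussian hypercontractivity [23] states that $\|\mathcal T_{1/\sqrt{\Lambda-1}}V\|_\Lambda\le\|V\|_2$ for $\Lambda\ge2$. Also, $\mathcal T_s\mathcal T_{s'}=\mathcal T_{ss'}$, and $\|\mathcal T_sV\|_2\le s\|V\|_2$ for centered $V$ and $0\le s\le1$. Thus, for every fixed transcript,
$$\|\mathcal T_\theta(W-\mathbb E_\pi W)\|_\Lambda\le2\varepsilon\theta\sqrt\Lambda\le a/3.$$
Using $(s-a)_+\le|s|^\Lambda/a^{\Lambda-1}$, and the fact that $P'$ does not depend on $v$, we obtain
$$\mathbb E_v\mathbb E_{P'}(\ell_i-1-a)_+\le ae^{-\Lambda}+4\delta.$$

Let *attack $j$* be the strategy of Lemma 2 for the given $(q,u)$. Since $a\ge\varepsilon/\sqrt d$, its average total variation error is at most
$$\frac{me^{-\Lambda}}a+\frac{4m\delta}{a^2}\le5\cdot10^{-4}.$$
After undoing the replacement of real data, the joint law of $q$, all the $\eta_l$, and the transcript is within $0.001$ of its law in the reference run.

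*Step 4: Separated target sets.* Let
$$X'=\{x\in X:\ f_q(x)^{1/2}\le\sqrt\gamma+2b+m^{-1/2}\}.$$
Let $E_0$ consist of those $x\in X'$ for which
$$\langle y-q,\eta_l\rangle\le b^2/3\quad\text{for all }y\in Y(x)\text{ and all }l.$$
For $j\ge1$, define $E_j$ in the same way, except that the condition for $l=j$ becomes $\langle y-q,\eta_j\rangle\ge2b^2/3$. If $\|\eta_j\|>2b$, let $E_j$ be empty.

Decoded points from two different sets are at distance at least $b/6>2^{-T}$. By Theorem 1(iii), the sets are at pairwise distance at least $1/4$. The map $q\mapsto f_q(x)^{1/2}$ is 1-Lipschitz, so (8) implies (3) on $X'$.

*Step 5: The output follows the attack.* Consider the reference run for $j$, and put $\xi=q'-q$. Apart from the small Gaussian failure probabilities, the following hold:

- $\|u\|\le0.6$ and $\|\eta_j\|\le2b$;
- $0.9b^2\le\|\xi\|^2\le4b^2$;
- the mean reference datum is within $r/\sqrt m$ of $q'$.

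The reference instance is then admissible. Except with further probability $0.01$, accuracy and Theorem 1(ii) give $\hat x\in X'$ and
$$\|y-q'\|\le3r,\qquad \|y-q\|\le4r\qquad\text{for all }y\in Y(\hat x).$$

The vector $\xi$ is independent of $u$ and the reference transcript. For $l\ne j$, the vector $\eta_l$ is independent of $q$ and that transcript. Thus, conditionally on the respective first argument, and when it satisfies the preceding bound, each of
$$\langle y-q',\xi\rangle,\qquad \langle y-q,\eta_l\rangle\quad(l\ne j)$$
is a centered Gaussian with variance at most $16r^2b^2/d$. There are at most $4M$ such quantities. The probability that any exceeds $b^2/6$ in absolute value is at most
$$8M\exp\Big(-\frac{b^2d}{1152r^2}\Big)<10^{-5}.$$
Since $\eta_j=\xi+(1-\lambda)u$ and $1-\lambda\le16b^2$, we otherwise have
$$\begin{aligned}\langle y-q,\eta_j\rangle&=\|\xi\|^2+\langle y-q',\xi\rangle+(1-\lambda)\langle y-q,u\rangle\\&\ge\big(0.9-\tfrac16-64r\big)b^2>\tfrac23b^2.\end{aligned}$$
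By Step 3, attack $j$ therefore misses $E_j$ with probability at most $0.012$.

Without an attack, $q$ and the output are jointly independent of all the $\eta_l$. Accuracy, (8), and the same Gaussian estimate show that the output misses $E_0$ with probability at most $0.012$.

*Step 6: Fixing the instance.* Condition on $q$, the $\eta_l$, the data, and $\mathcal B$. Call an index *bad* if its conditional failure probability exceeds $0.1$. By Markov's inequality:

- index $0$ is bad with probability at most $0.12$;
- more than $M$ of the other $2M$ indices are bad with probability at most $0.24$;
- $|\mathcal B|>16am$ with probability at most $0.25$.

Together with failure of (8), these probabilities sum to less than one. Fix an outcome avoiding all four events, and retain $E_0$ and $M$ good target sets. ∎

### E. Proof of Theorem 3

*Privacy.* Clipping is 1-Lipschitz. Given the past, adjacent costs therefore give clipped gradients that differ by a vector $v$ with $\|v\|\le\Delta$. Let $\lambda=1+2\log(1/\delta)/\varepsilon$, so that $\varpi\ge2\lambda\Delta\sqrt K$. The $\lambda$-th moment of the likelihood ratio of $(u_{i,k},o_{i,k})$ is
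$$\mathbb E_u\exp\Big(\frac{\lambda(\lambda-1)\langle u,v\rangle^2}{2\varpi^2}\Big)\le\Big(1-\frac{\lambda(\lambda-1)\Delta^2}{\varpi^2}\Big)^{-1/2}\le e^{\lambda(\lambda-1)\Delta^2/\varpi^2}.$$
The transcript thus has Rényi divergence of order $\lambda$ at most $K\lambda\Delta^2/\varpi^2\le\varepsilon/2$. A divergence bound $R$ of order $\lambda$ implies $(R+\log(1/\delta)/(\lambda-1),\delta)$-privacy [24]. This proves privacy.

*Estimation error.* Put
$$\bar g(x)=\frac1m\sum_i\mathrm{Clip}(\nabla f_i(x),3),\qquad s^2=9+\varpi^2.$$
Fix the past at the start of an iteration, and let $o_i^\circ$ be the report that agent $i$ would send if it were reliable. It is a centered Gaussian of variance at most $s^2$, and
$$\mathbb E[u_io_i^\circ]=g_i,\qquad \mathbb E\|u_io_i^\circ\|^2\le3ns^2.$$
Clipping the report changes this mean by at most
$$\big(\mathbb E[(o_i^\circ)^2\mathbf 1_{|o_i^\circ|>\tau}]\big)^{1/2}\le2s/\sqrt m.$$
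Hence the estimator formed from reliable reports has mean squared error at most $Cns^2/m$.

Byzantine reports change the estimator by at most $2\tau\sqrt{|\mathcal B|}\,\|U_{\mathcal B}\|/m$, where $U_{\mathcal B}$ is the Gaussian matrix with columns $u_i$, $i\in\mathcal B$. Since $\mathbb E\|U_{\mathcal B}\|^2\le C(n+|\mathcal B|)$ [22], every attack satisfies
$$\mathbb E\big[\|\hat g_k-\bar g(x_k)\|^2\mid\text{past}\big]\le\chi^2.\tag{9}$$

*Part (i).* Let $e_k=\hat g_k-\bar g(x_k)+\omega_k$. By (9) and Markov's inequality, $\sum_k\|e_k\|^2\le\gamma$ with probability at least $0.99$.

Whenever the optimal gap is at most $3/2$, smoothness gives $\|\nabla f\|<2$. Assumption 1 then gives $\bar g=\nabla f$, and smoothness with Assumption 2 yields
$$f(x_{k+1})-f^*\le(1-1/\kappa)(f(x_k)-f^*)+\tfrac12\|e_k\|^2.$$
On the stated event, induction keeps the gap at most $3/2$. The final gap is at most $e^{-K/\kappa}+\gamma/2\le\gamma$.

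*Part (ii).* Let $P_*$ be the output law of the ideal iteration $x_{k+1}=x_k-\bar g(x_k)-\omega_k$. The noise $\omega_k$ is drawn after $\hat g_k$ is fixed. The chain rule and convexity of relative entropy, together with (9), show that every attacked or attack-free output law $P$ satisfies
$$\mathrm{KL}(P\|P_*)\le\frac{Kn\chi^2}{2\alpha^2}.$$
One of the $M+1$ disjoint target sets has $P_*$-probability at most $1/(M+1)$. Giving it probability at least $0.9$ requires relative entropy at least
$$0.9\log(M+1)-0.33\ge0.4\log(M+1).$$
This proves (ii).

*Part (iii).* The proofs of privacy and (i) also apply when $\omega_k=0$. With probability at least $0.99$, we now have $\sum_k\|e_k\|^2\le100K\chi^2\le\gamma$. On this event, gradient clipping is inactive and $\sum_k\|e_k\|\le10K\chi$.

The map $x\mapsto x-\nabla f(x)$ is 2-Lipschitz in general and 1-Lipschitz for convex $f$ [13]. The output is therefore within $10K2^K\chi$, or within $10K\chi$ in the convex case, of the $K$-th iterate of exact gradient descent. Under the stated conditions this distance is less than $1/8$. Two sets at distance at least $1/4$ cannot both meet that ball, so hijacking is impossible. ∎

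### F. Proofs of Proposition 1 and Corollary 1

For Proposition 1, use subsampling as in [12]. In each of $K$ iterations, the public source selects $N=\lceil100K/\gamma\rceil$ agents independently and uniformly. They broadcast their exact gradients, and all agents subtract the average from the current iterate.

Without an attack, each gradient estimate has mean squared error at most $1/N$. The argument for Theorem 3(i) gives $\gamma$-accuracy. An attack changes the run only if a Byzantine agent is selected, which has probability at most $\beta KN<1/2$. Hijacking requires total variation distance at least $0.8$, so it is impossible.

Under the hypotheses of Corollary 1, Theorem 2 has $d=\Theta(n/\log n)$ and $\Lambda=O(\log n)$. This gives the claimed sufficient fraction for the attack. For the defense, $K$ and $1/\alpha$ are polylogarithmic in $n$, and
$$\chi^2=\tilde O\big((\beta^2+n/m)/\varepsilon^2\big).$$
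Algorithm 1 is therefore accurate without an attack. If it can be $M$-hijacked, Theorem 3(ii) and the lower bound on $m$ give
$$\log(M+1)\le\tilde O(n\beta^2/\varepsilon^2)+o(1).$$
This proves necessity. The three comparisons follow from Theorem 3(i), Theorem 3(iii), and Proposition 1, respectively. ∎
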